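# An Energy Proof of the Principal-Part Decomposition of Dirichlet-to-Neumann Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In any regular parametrization of a smooth planar boundary, the Dirichlet-to-Neumann (DtN) map, weighted by the speed, equals the Fourier multiplier $|k|$ plus a smoothing operator. This theorem underlies the neural operator of Ling, Ying and Zhou. The existing proofs known to us use layer potentials, boundary regularity of the Riemann map, or pseudodifferential calculus. We derive it directly from the weak definition of the DtN map, by inserting one explicit test function built from a Taylor polynomial of the parametrization. Stokes' formula and Parseval's identity give a single estimate, and symmetry finishes the proof. No singular integral and no elliptic regularity theorem is used. For $C^n$ curves, the same estimate gives a gain of $n-2$ derivatives and a kernel of every Hölder order below $n-3$, uniformly in the geometry.

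## 1 Introduction

The DtN map converts the boundary values of a harmonic function into its boundary flux. It appears in inverse problems, in spectral geometry, and in numerical methods for boundary value problems. To learn this map on varying planar domains, Ling, Ying and Zhou [13] use the splitting

$$
\breve\Lambda_X=|D|+\mathcal R_X ,
$$

where $X$ parametrizes the boundary and $|D|$, which they write as $2\mathcal W_0$, is the multiplier $|k|$. Their main theorem [13, Theorem 5.1] says that $\mathcal R_X$ is smoothing for smooth curves and has a finitely smooth kernel for $C^n$ curves.

Our proof starts from an exact identity. If $g$ has only nonnegative frequencies, $v$ is **any** $C^1$ extension of $g$, and $u_f$ is the harmonic extension of $f$, then

$$
\int_{\mathbb T}(\mathcal R_Xf)\,g\,ds=4\int_\Omega \partial u_f\;\bar\partial v\,dx .
$$

It therefore suffices to extend $e^{iks}$ to a function that is nearly holomorphic. Taylor's formula provides such an extension. All we need to know about $u_f$ is that it minimizes energy.

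The paper contributes (i) an elementary proof of the smoothing theorem, contained in Section 4 and Appendix A.1; (ii) explicit exponents for $C^n$ curves, from the same estimate; and (iii) constants that are uniform in the geometry, which yield low-rank approximation rates with no hypothesis on the kernel.

## 2 Related Work

**Symbol Calculus and Conformal Maps.** For smooth curves the smoothing property is classical. It underlies the Steklov eigenvalue asymptotics of Rozenblum [16] and of Guillemin and Melrose; see Edward [5] and the account in [8]. One route computes the full symbol of the DtN map [12, 16], which first requires showing that the map is pseudodifferential. Another transplants the problem conformally. That route is short only after quoting the smoothness of the Riemann map up to the boundary [2], which is itself a boundary regularity theorem of infinite order.

**Boundary Integral Methods.** The proof in [13] combines the jump relations, a tangential formula for the hypersingular operator, the removal of diagonal singularities from two kernels, and Fredholm invertibility on the whole Sobolev scale. None of these steps occurs below.

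**Energy Methods and Almost Analytic Extensions.** Our tools are old. The Taylor form of an almost analytic extension is standard [3, 4], and Bell [1] uses extensions whose $\bar\partial$ vanishes to high order to study the Cauchy transform. The relation $\breve\Lambda_Xg=-ig'$ for traces of holomorphic functions is well known; see [17, Proposition 4.2]. Energy estimates for oscillating boundary data go back at least to Kohn and Vogelius [11].

Closest in spirit are the holomorphic quasimodes of Polterovich, Sher and Toth [15] for analytic boundaries, and the elementary comparisons of the DtN map with the boundary Laplacian in [6, 7]. Those comparisons control the difference only to a fixed order. What we add is the combination of a Taylor extension, the weak formulation and symmetry, which reaches every order. We have not found this argument in the literature.

## 3 Background

### 3.1 Curves and Function Spaces

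Identify $\mathbb R^2$ with $\mathbb C$, and put $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. On $\mathbb T=\mathbb R/2\pi\mathbb Z$ write $e_k(s)=e^{iks}$ and $\langle k\rangle=1+|k|$. For $f=\sum\hat f_ke_k$ set

$$
\|f\|_\sigma^2=\sum_k\langle k\rangle^{2\sigma}|\hat f_k|^2,\qquad (f,g)=\int_{\mathbb T}fg\,ds,\qquad |D|e_k=|k|e_k .
$$

The pairing and all dot products are bilinear, with no conjugation.

Let $n\ge2$, and let $X\in C^n(\mathbb T;\mathbb C)$ be injective with $X'\neq0$. Its image $\Gamma$ encloses a bounded domain $\Omega$. Choose $M,c>0$ such that

$$
\|X\|_{C^n}\le M,\qquad |X(s)-X(t)|\ge c\,\operatorname{dist}_{\mathbb T}(s,t). \tag{1}
$$

In particular $|X'|\ge c$. Constants denoted by $C$ depend only on $n,M,c$. Since $s\mapsto-s$ commutes with $|D|$, we may assume that $X$ runs counterclockwise.

### 3.2 Dirichlet-to-Neumann Maps

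We use only the standard facts needed to define the map [14]. The space $C^\infty(\overline\Omega)$ is dense in $H^1(\Omega)$, and the trace $v\mapsto v\circ X$ maps $H^1(\Omega)$ boundedly onto $H^{1/2}(\mathbb T)$. The harmonic extension $u_f$ of $f\in H^{1/2}$ is the unique minimizer of $\|\nabla v\|_{L^2(\Omega)}$ among functions with trace $f$ (Dirichlet's principle).

As in [13], $\breve\Lambda_Xf=|X'|\,(\partial_{\boldsymbol n}u_f)\circ X$. As an element of $H^{-1/2}$, this is defined by Green's formula

$$
(\breve\Lambda_Xf,\;v\circ X)=\int_\Omega\nabla u_f\cdot\nabla v\,dx,\qquad v\in H^1(\Omega). \tag{2}
$$

Set $\mathcal R=\mathcal R_X=\breve\Lambda_X-|D|$. This operator is bounded from $H^{1/2}$ to $H^{-1/2}$ and commutes with complex conjugation. Taking $v=u_g$ in (2) shows that it is symmetric:

$$
(\mathcal Rf,g)=(\mathcal Rg,f). \tag{3}
$$

## 4 Proposed Method

Throughout this section, $g=\sum_{k\ge0}\hat g_ke_k$ is a trigonometric polynomial with **nonnegative frequencies**, so that $ig'=-|D|g$.

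### 4.1 An Identity for the Remainder

Let $v\in C_c^1(\mathbb R^2)$ satisfy $v\circ X=g$, and write $u=u_f$. Pointwise,

$$
4\,\partial u\,\bar\partial v=\nabla u\cdot\nabla v+i\,(\partial_1u\,\partial_2v-\partial_2u\,\partial_1v).
$$

Integrate over $\Omega$. By (2), the first term gives $(\breve\Lambda_Xf,g)$. By Stokes' formula, which extends by density from smooth $u$ and $v$, the second gives

$$
i\int_\Gamma u\,dv=i(f,g')=-(|D|f,g).
$$

Hence

$$
(\mathcal Rf,g)=4\int_\Omega\partial u_f\,\bar\partial v\,dx. \tag{4}
$$

### 4.2 Construction of the Test Function

If $X$ were analytic, $X(s+iy)$ would give conformal coordinates near $\Gamma$. We use its Taylor polynomial instead:

$$
Z(s,y)=\sum_{m=0}^{n-1}\frac{(iy)^m}{m!}X^{(m)}(s).
$$

This map is $C^1$, and its Cauchy–Riemann defect telescopes:

$$
Z_s+iZ_y=\frac{(iy)^{n-1}}{(n-1)!}X^{(n)}(s). \tag{5}
$$

For small $\varepsilon$, the map $Z$ gives coordinates on a collar $|y|<\varepsilon$ of $\Gamma$, in which $\Omega$ is the side $y>0$. This is the usual tubular neighbourhood argument, written out in Lemma A.1.

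Fix $\chi_0\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and put $\chi(y)=\chi_0(y/\varepsilon)$. Define

$$
v(Z(s,y))=\chi(y)\,G(s,y),\qquad G(s,y)=\sum_{k\ge0}\hat g_k\,e^{ik(s+iy)}, \tag{6}
$$

and set $v=0$ outside the collar. Then $v\in C^1_c(\mathbb R^2)$ and $v\circ X=g$.

Write $V=v\circ Z$. The chain rule and $G_y=iG_s$ give

$$
-2i\,(\det DZ)\,(\bar\partial v)\circ Z=Z_sV_y-Z_yV_s=\chi'Z_sG+i\chi\,(Z_s+iZ_y)\,G_s. \tag{7}
$$

The coefficients of $G$ and $G_s$ on the right are both $O(y^{n-1})$, while the $k$-th mode of $G$ decays like $e^{-ky}$. This is the source of the smoothing.

## 5 Theoretical Analysis

All the results follow from one estimate, obtained by inserting (6) into (4). For all trigonometric polynomials $f$ and $g$,

$$
|(\mathcal R_Xf,g)|\le C\,\|f\|_{1/2}\,\|g\|_{3/2-n}. \tag{8}
$$

The proofs are in Appendix A.

**Theorem 5.1 (Smoothing property of the remainder).** *If $X$ is $C^\infty$, then $\mathcal R_X$ has a $C^\infty$ kernel and is bounded from $H^\sigma(\mathbb T)$ to $H^\tau(\mathbb T)$ for all real $\sigma,\tau$.*

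Taking $\tau=\sigma+N$ gives the mapping statement of [13, Theorem 5.1]. That theorem also asserts finite smoothness of the kernel for $C^n$ curves, without an exponent. The next result supplies one.

**Theorem 5.2 (Finite regularity).** *Let $X\in C^n$, $n\ge2$, satisfy (1).*

1. *$\mathcal R_X:H^\sigma\to H^{\sigma+n-2}$ is bounded for $\frac32-n\le\sigma\le\frac12$.*
2. *If $n\ge4$, then $\mathcal R_X$ has a kernel in $C^{n-4,\alpha}(\mathbb T^2)$ for every $0<\alpha<1$. If $n=3$, it has a kernel in $L^p(\mathbb T^2)$ for every $2\le p<\infty$.*

*The bounds depend only on $n,M,c$ and, in part 2, on $\alpha$ or $p$.*

The Hölder threshold $n-3$ cannot be raised (Remark A.3). Part 2 also proves, for $m\le n-4$, the uniform $C^m$ kernel bound that is assumed in [13, Definition C.3]. Part 1 gives a low-rank approximation whose output basis is the same for all curves.

**Corollary 5.3 (Low-rank approximation).** *Let $n\ge3$, and let $\Pi_K$ be the projection onto the $2K+1$ modes $|k|\le K$. For every $X$ satisfying (1),*

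$$
\|\mathcal R_X-\Pi_K\mathcal R_X\|_{L^2\to L^2}\le C\langle K\rangle^{2-n},\qquad
\|\mathcal R_X-\Pi_K\mathcal R_X\|_{L^2\to L^\infty}\le C\langle K\rangle^{5/2-n}.
$$

## 6 Conclusion

The principal-part decomposition follows from testing Green's formula against a nearly holomorphic function. Symmetry replaces the regularity theory used in earlier proofs, and one estimate covers both smooth and finitely smooth curves.

We have not revisited the conditional discretization and training bounds of [13], or the Lipschitz dependence on the geometry assumed there. Like the original theorem, our results concern the Laplace equation.

## A Proofs for the Theoretical Analysis

### A.1 Smoothing Property of the Remainder

**Lemma A.1 (Collar coordinates).** *There is $\varepsilon\in(0,1]$, depending only on $n,M,c$, such that $Z$ is a $C^1$ diffeomorphism from $\mathbb T\times(-\varepsilon,\varepsilon)$ onto a neighbourhood of $\Gamma$. On this set $|DZ|+|(DZ)^{-1}|\le C$, and $Z(s,y)\in\Omega$ exactly when $y>0$.*

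*Proof.* Let $X'(s)$ act on $\mathbb R^2$ by complex multiplication. For $|y|\le1$, the definition of $Z$ gives

$$
|Z(s,y)-X(s)|+|DZ(s,y)-X'(s)|\le C|y|.
$$

Since $|X'|\ge c$, the bounds on $DZ$ and its inverse hold for small $\varepsilon$.

Suppose $w=(s,y)$ and $w'=(s',y')$ have the same image. By (1) we can choose lifts with $|s-s'|\le C\varepsilon$. On the segment from $w$ to $w'$, $DZ$ is then within $C\varepsilon$ of $X'(s)$, so

$$
0=|Z(w)-Z(w')|\ge(c-C\varepsilon)|w-w'|.
$$

Thus $Z$ is injective for small $\varepsilon$, and it is a diffeomorphism by the inverse function theorem. The images of $\{y>0\}$ and $\{y<0\}$ are connected and miss $\Gamma$. The last claim follows because $Z_y(s,0)=iX'(s)$ is an inward normal. ∎

**Lemma A.2 (Basic estimate).** *Estimate (8) holds.*

*Proof.* First let $g$ have nonnegative frequencies, and take $v$ from (6). Since $\chi'$ vanishes near $0$, we have $|\chi'(y)|\le C|y|^{n-1}$. So (5), (7) and Lemma A.1 give, for $0<y<\varepsilon$,

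$$
|\nabla v|\circ Z\le C\,(|G|+|G_s|),\qquad |\bar\partial v|\circ Z\le C\,y^{n-1}(|G|+|G_s|).
$$

For $\ell\in\{0,n-1\}$, Parseval's identity in $s$ yields

$$
\int_0^\varepsilon\!\!\int_{\mathbb T}y^{2\ell}\big(|G|^2+|G_s|^2\big)\,ds\,dy
\le2\pi\sum_{k\ge0}\langle k\rangle^2|\hat g_k|^2\int_0^1y^{2\ell}e^{-2ky}\,dy
\le C\|g\|_{1/2-\ell}^2 .
$$

The Jacobian of $Z$ is bounded, so

$$
\|\nabla v\|_{L^2(\Omega)}\le C\|g\|_{1/2},\qquad \|\bar\partial v\|_{L^2(\Omega)}\le C\|g\|_{3/2-n}. \tag{9}
$$

Every trigonometric polynomial $h$ splits as $h_1+\overline{h_2}$, where $h_1,h_2$ have nonnegative frequencies and $\|h_j\|_\sigma\le\|h\|_\sigma$ for all $\sigma$. Split $f$ in this way and extend both pieces by (6). Dirichlet's principle and the first bound in (9) then give

$$
\|\nabla u_f\|_{L^2(\Omega)}\le C\|f\|_{1/2}.
$$

Cauchy–Schwarz in (4), with the second bound in (9), now proves (8) when $g$ has nonnegative frequencies. The general case follows by splitting $g$, since $(\mathcal Rf,\overline{g_2})=\overline{(\mathcal R\bar f,g_2)}$. ∎

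**Proof of Theorem 5.1.** Put $\rho_{jk}=(\mathcal Re_j,e_k)$. By (3), $\rho_{jk}=\rho_{kj}$. Multiplying the bounds (8) for these two equal numbers gives, for every $n\ge2$,

$$
|\rho_{jk}|^2\le C_n\,\langle j\rangle^{2-n}\langle k\rangle^{2-n}.
$$

Hence

$$
R(s,t)=(2\pi)^{-2}\sum_{j,k}\rho_{jk}\,e^{-iks-ijt}
$$

is smooth, and it is the kernel of $\mathcal R$ on trigonometric polynomials. For such $f$, Cauchy–Schwarz gives

$$
\|\mathcal Rf\|_\tau^2\le\|f\|_\sigma^2\sum_{j,k}\langle k\rangle^{2\tau}\langle j\rangle^{-2\sigma}|\rho_{jk}|^2 .
$$

The sum is finite, as one sees by taking $n>3+2\max(|\sigma|,|\tau|)$. By density, $\mathcal R$ extends boundedly from $H^\sigma$ to $H^\tau$, and the extension is consistent with the operator already defined on $H^{1/2}$. ∎

### A.2 Finite Regularity

**Proof of Theorem 5.2.** *Part 1.* By duality, (8) says that $\mathcal R:H^{1/2}\to H^{n-3/2}$ is bounded. By (3), so is $\mathcal R:H^{3/2-n}\to H^{-1/2}$. The intermediate cases follow from Sobolev interpolation [10, 14]: an operator of norm at most $C$ from $H^{\sigma_j}$ to $H^{\tau_j}$, for $j=0,1$, has norm at most $C$ for every convex combination of the two index pairs.

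*Part 2.* We use the usual dyadic approach to Hölder regularity [9]. For $a\ge0$ let $Q_a$ be the projection onto $|k|\le2^a$. Put $Q_{-1}=0$ and $P_a=Q_a-Q_{a-1}$. By (3), the operator

$$
Q_a\mathcal RQ_a-Q_{a-1}\mathcal RQ_{a-1}=P_a\mathcal RQ_a+Q_{a-1}\mathcal RP_a
$$

has kernel

$$
S_a(s,t)=(\mathcal RQ_a\delta_t,\;P_a\delta_s)+(\mathcal RQ_{a-1}\delta_s,\;P_a\delta_t),
$$

where $\delta_t$ is the Dirac mass at $t$. All Fourier coefficients of $\delta_t$ have modulus $1/2\pi$, so

$$
\|Q_a\delta_t\|_{1/2}\le C\,2^{a},\qquad \|P_a\delta_t\|_{3/2-n}\le C\,2^{a(2-n)}.
$$

Each derivative in $t$ costs at most a further factor $2^a$. Therefore (8) gives

$$
|\partial_s^{m_1}\partial_t^{m_2}S_a(s,t)|\le C\,2^{a(m_1+m_2+3-n)}. \tag{10}
$$

Suppose $n\ge4$. By (10), $\|S_a\|_{C^{n-4}}\le C2^{-a}$ and $\|S_a\|_{C^{n-3}}\le C$. The inequality $\min(2^{-a},d)\le2^{-a(1-\alpha)}d^\alpha$, applied to the distance $d$ between two points, gives

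$$
\|S_a\|_{C^{n-4,\alpha}}\le C\,2^{-a(1-\alpha)}.
$$

Suppose $n=3$. By (10), $\|S_a\|_{L^\infty}\le C$. Also $\|\mathcal Re_j\|_{3/2}^2\le C\langle j\rangle$ by part 1, so Parseval's identity and symmetry give

$$
\|S_a\|_{L^2}^2\le C\sum_{|j|\le2^a}\|P_a\mathcal Re_j\|_0^2\le C\,2^{-3a}\sum_{|j|\le2^a}\langle j\rangle\le C\,2^{-a}.
$$

Hence $\|S_a\|_{L^p}\le C2^{-a/p}$ for $2\le p<\infty$.

In both cases $\sum_aS_a$ converges in the stated space. Its partial sums are the kernels of $Q_a\mathcal RQ_a$. The limit therefore has the same Fourier matrix as $\mathcal R$ and is its kernel. ∎

**Remark A.3 (The threshold $n-3$).** Let $n\ge4$ and $X=e^{i\theta}$, where $\theta$ is an increasing $C^n$ diffeomorphism of $\mathbb T$. The DtN map of the disc is $|D|$, whose kernel off the diagonal is $-1/\big(4\pi\sin^2\frac{s-t}2\big)$. Changing variables gives, for $s\ne t$,

$$
R(s,t)=\frac1{4\pi}\left(\frac1{\sin^2\frac{s-t}2}-\frac{\theta'(s)\theta'(t)}{\sin^2\frac{\theta(s)-\theta(t)}2}\right).
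$$

Letting $t\to s$ and using Taylor's formula, we find

$$
R(s,s)=-\frac1{6\pi}\left(\frac{\theta'''}{\theta'}-\frac32\Big(\frac{\theta''}{\theta'}\Big)^2+\frac{\theta'^2-1}2\right).
$$

If $\theta^{(n)}$ is continuous but not Hölder continuous, then $R\notin C^{n-3,\alpha}$ for every $\alpha>0$.

### A.3 Low-Rank Approximation

**Proof of Corollary 5.3.** Theorem 5.2 with $\sigma=0$ gives $\|h\|_{n-2}\le C\|f\|_0$ for $h=\mathcal Rf$. From the definition of the norms,

$$
\|h-\Pi_Kh\|_0\le\langle K\rangle^{2-n}\|h\|_{n-2}.
$$

For $n\ge3$, Cauchy–Schwarz gives

$$
\|h-\Pi_Kh\|_{L^\infty}\le\Big(\sum_{|k|>K}\langle k\rangle^{4-2n}\Big)^{1/2}\|h\|_{n-2}\le C\langle K\rangle^{5/2-n}\|h\|_{n-2}.
$$

These are the two stated bounds. ∎
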